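# Optimal Inference for Varying Coefficient Models with More Predictors than Local Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies inference on a coefficient function after screening has reduced a varying coefficient model to $d$ predictors. It is customary to keep $d$ below the local sample size $nh$, which is of order $n^{4/5}$ for twice differentiable coefficients. We determine when this restriction is necessary and what can be achieved beyond it. Suppose that the coefficient vector has smoothness $r$ and that the unknown conditional moment matrix of the predictors has smoothness $\alpha>0$ in operator norm. For $d\le n^{1-\delta}$ with any fixed $\delta>0$, we prove that the minimax pointwise error and the optimal confidence interval length are of exact order

$$\max_{k\ge0}\Big(\frac{d^k}{n^{k+1}}\Big)^{r/(2r+1+\rho+\cdots+\rho^k)},\qquad \rho=(1-\alpha/r)_+ .$$

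The exponent has infinitely many phase transitions when $\alpha<r$. When $\alpha\ge r$, the rate for a single predictor persists up to $d=n^{1-\delta}$. If only the individual entries of the moment matrix have smoothness $r$, then the local sample size is a true barrier, up to a logarithm. A new multilevel estimator attains the optimal rate in polynomial time and yields valid intervals after screening.

**Key words:** Effective sample size, feature screening, minimax rate, oracle property, varying coefficient models.

## 1. Introduction

Varying coefficient models describe effects that change with an index variable, such as the effects of genes on body mass index at different ages. For studies with ultrahigh dimensional predictors, Liu, Li and Wu (2013) recommended working in two stages. Conditional correlation screening first retains $d$ predictors, and inference on the coefficient functions is then made in the reduced model. They took $d=[n^{4/5}/\log(n^{4/5})]$ in place of the size $[n/\log n]$ of Fan and Lv (2008), because a kernel fit uses only about $nh\asymp n^{4/5}$ observations. Local least squares certainly fails when $d>nh$. This leaves open whether *every* method fails. The question matters for traits with many active predictors, all of which have to be retained.

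Estimation in these models has been studied extensively. Fan and Zhang (1999) developed the local polynomial theory for fixed $d$, where the pointwise rate is that of Stone (1980). Fan, Ma and Dai (2014) and Cheng, Honda and Zhang (2016) proposed further screening methods. Klopp and Pensky (2015) obtained minimax rates for the whole coefficient vector in sparse models, with predictors independent of the index. Chen and He (2018) and Dai and Kolar (2021) constructed debiased estimators when the active predictors are far fewer than the local observations. Ferrere, Gamboa and Loubes (2026) showed that a rough design can slow estimation in additive models, with the number of components again below the local sample size. We are not aware of a minimax theory for a single coefficient function when the active predictors outnumber the local observations.

Closely related ideas come from functional estimation. In linear models, Cattaneo, Jansson and Newey (2018) allowed $d$ to be a fraction of $n$. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown covariance matrix obstructs estimation of the explained variance when $d$ greatly exceeds $n$. The latter authors also used unbiased estimates of products of covariance matrices. Robins, Li, Tchetgen and van der Vaart (2008) developed higher order influence functions, combined several resolutions to control their variance, and raised the question of how design smoothness affects optimal rates. Kennedy, Balakrishnan, Robins and Wasserman (2024) found the pointwise rate for a conditional treatment effect when the design can be estimated accurately enough.

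This paper makes three contributions. First, we find the minimax rate for every $r>0$, every $\alpha>0$ and every $d\le n^{1-\delta}$, with no logarithmic gap. The bounds match even where the unknown design is the main source of error. Second, we identify the largest submodel that preserves the classical rate. For $r=2$ its size is $n^{4/5}$ for unrestricted designs and $n^{9/10}$ for Lipschitz designs. For twice differentiable designs any size $n^{1-\delta}$ is admissible. Third, we prove that for smooth designs below these thresholds, our estimator has the same first order expansion as in fixed dimension.

The estimator adapts multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (E, Hutzenthaler, Jentzen and Kruse, 2021) to kernel regression. The lower bound hides a chain of conditional correlations in nested windows of widths $h,h^\rho,h^{\rho^2},\ldots$.

Section 2 presents the procedure and the minimax theorems. Section 3 gives examples, confidence intervals and a two-stage approach. Section 4 concludes, and all proofs are in the appendices.

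## 2. A New Estimation Procedure

Let $\{(u_i,\mathbf x_i,y_i),\ i=1,\ldots,n\}$ be independent observations from

$$y=\mathbf x^T\boldsymbol\beta(u)+\varepsilon,\qquad E(\varepsilon|\mathbf x,u)=0,\tag{2.1}$$

where $\mathbf x\in\mathbb R^d$ and $u$ has density $f$ on $[0,1]$. A constant coordinate of $\mathbf x$ provides an intercept. All $d$ predictors may be active. Define

$$\Gamma(u)=f(u)E(\mathbf x\mathbf x^T|u).$$

Let $r>0$ and $\alpha\ge0$ be the smoothness of $\boldsymbol\beta$ and $\Gamma$, as made precise below, and put $\rho=(1-\alpha/r)_+$. Unless stated otherwise, $d\le n^{1-\delta}$ for a fixed but arbitrarily small $\delta\in(0,1/(2r+1)]$.

We first motivate the procedure. Suppose that a pilot estimate with bandwidth $g$ has bias $g^r$ and variance $\sigma^2(g)$ in each direction. Smoothing its residuals with bandwidth $h$ gives variance of order $\{1+d\sigma^2(g)\}/(nh)$. If the design could be corrected for with error $h^\alpha$, the new bias would be $h^r+h^\alpha g^r$. A pilot bandwidth $g=h^\rho$ would then suffice. For $\alpha>0$, repeating this argument suggests the variance

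$$\sigma^2(h)=\frac1{nh}\prod_{t\ge1}\max\Big\{1,\frac{d}{nh^{\rho^t}}\Big\}.\tag{2.2}$$

The difficulty is that $\Gamma$ need not be estimable with error $h^\alpha$, and its local estimate is singular when $d\gg nh$. We therefore invert only a coarse estimate of $\Gamma$. Each finer correction is applied to a pilot of its own accuracy.

The procedure is defined for $0<\alpha<r$. If $\alpha\ge r$, it is run with the working value $\alpha=r(1-\delta)$. For dyadic $h$, divide $[0,1]$ into cells of length $h$, and put $m=\lceil r\rceil-1$. Let $K_h(u,u')$ and $L_h(u,u')$ be the kernels of the $L_2[0,1]$ projections onto piecewise polynomials of degrees $m$ and $2m$. Denote the first projection by $\Pi_h$.

Let $b$ be the dyadic number in $(n^{-\delta/2}/2,n^{-\delta/2}]$, and let $\mathbb H$ be the set of dyadic numbers in $[1/n,b]$. Set

$$T=\Big\lceil\frac{2}{\delta\min(\alpha,1/2)}\Big\rceil,\qquad S=\sum_{t\ge0:\ \rho^t\ge\delta}\rho^t .$$

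Since $S<1/(1-\rho)$, we may fix $\kappa\in(1-\rho,1/S)$. For $h\le w$ in $\mathbb H$, let $g(w,h)$ be the largest element of $\mathbb H$ not exceeding $\max\{h,h^\rho(h/w)^\kappa\}$.

1. Split the sample into folds $0,\ldots,T$ of equal size $N$, discarding at most $T$ observations.

2. On each cell $I$ of length $b$, let $\Omega(u)$ be the generalized inverse of $(Nb)^{-1}\sum_{u_i\in I}\mathbf x_i\mathbf x_i^T$, computed from fold 0. Set $\widehat{\boldsymbol\beta}_{0,h}=\mathbf 0$ for all $h\in\mathbb H$.

3. For $t=1,\ldots,T$, use fold $t$ to compute
$$\widehat{\mathbf c}_h(u)=\frac1N\sum_iK_h(u,u_i)\mathbf x_iy_i,\qquad \widehat\Gamma_h(u)=\frac1N\sum_iL_h(u,u_i)\mathbf x_i\mathbf x_i^T .$$
Then, for every $h\in\mathbb H$, put
$$\widehat{\boldsymbol\beta}_{t,h}=\widehat{\boldsymbol\beta}_{t-1,h}+\Omega\Big[\widehat{\mathbf c}_h-\Pi_h\Big\{\widehat\Gamma_b\widehat{\boldsymbol\beta}_{t-1,h}+\sum_{w}(\widehat\Gamma_w-\widehat\Gamma_{2w})\widehat{\boldsymbol\beta}_{t-1,g(w,h)}\Big\}\Big].\tag{2.3}$$

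Here and below, sums over $w$ run over $w\in\mathbb H$ with $h\le w<b$. We call $\widehat{\boldsymbol\beta}_{T,h}$ the *multilevel estimator*.

**Remark.** If all the pilots in (2.3) were the same, the sum would telescope to an ordinary residual smoothing step. Each repetition of that step can multiply the variance by $d/(nh)$. The use of different pilots prevents this. All functions in (2.3) are piecewise polynomials, so the estimator can be computed in polynomial time.

We now turn to the theory. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a function $G$ on $[0,1]$, $s>0$ and $j=\lceil s\rceil-1$, define

$$\|G\|_s=\max_{l\le j}\sup_u|G^{(l)}(u)|+\sup_{u\ne u'}\frac{|G^{(j)}(u)-G^{(j)}(u')|}{|u-u'|^{s-j}},$$

using the operator norm when $G$ is a matrix. Let $\|G\|_0$ be the supremum norm. We work under the following conditions, in which $M\ge3$ is fixed.

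(C1) For all $u$, $f(u)\le M$ and the eigenvalues of $\Gamma(u)$ are at least $1/M$.

(C2) $E[\exp\{(\mathbf a^T\mathbf x)^2/M\}|u]\le2$ for every unit vector $\mathbf a$, and $E(\varepsilon^4|\mathbf x,u)\le M$.

(C3) $\|\boldsymbol\beta\|_r\le M$.

(C4) $\|\Gamma\|_\alpha\le M$.

Conditions (C1) and (C2) allow correlated or discrete predictors and heteroscedastic errors. Condition (C3) keeps the total signal and its derivatives bounded as $d$ grows. Condition (C4) imposes no smoothness when $\alpha=0$. For $\alpha>0$ it is stronger than smoothness of each entry. It holds, for instance, when $\mathbf x=\boldsymbol\mu(u)+A(u)\mathbf z$, where $\mathbf z$ is centered, isotropic and independent of $u$, and $f$, $\boldsymbol\mu$ and $A$ have bounded $\|\cdot\|_\alpha$ norms.

Fix $u_0\in[0,1]$, and let $\mathcal P$ be the class of models (2.1) satisfying (C1)–(C4). Define

$$\mathcal R(n,d)=\inf_{\widetilde\beta}\sup_{\mathcal P}\big[E\{\widetilde\beta-\beta_1(u_0)\}^2\big]^{1/2},\qquad \psi_k=\Big(\frac{d^k}{n^{k+1}}\Big)^{r/(2r+1+\rho+\cdots+\rho^k)},$$

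where the infimum is over all estimators. In particular, $\psi_0=n^{-r/(2r+1)}$ is the classical rate.

**Theorem 1.** *(Minimax Rate) Let $\alpha>0$. There are positive constants $c$ and $C$, depending only on $r,\alpha,\delta,M$, such that for all large $n$ and all $1\le d\le n^{1-\delta}$,*

$$c\max_{k\ge0}\psi_k\le\mathcal R(n,d)\le C\max_{k\ge0}\psi_k .$$

*The upper bound is attained by the multilevel estimator with $h^r\asymp\max_k\psi_k$, truncated to $[-M,M]$. The lower bound holds even if $u$ is uniform, $\mathbf x$ is Gaussian given $u$, and $\varepsilon$ is an independent $N(0,1)$ variable. At any fixed level in $(1/2,1)$, the smallest worst-case expected length of a confidence interval valid over $\mathcal P$ is of the same order.*

Any loss relative to $\psi_0$ is caused by not knowing the design. If $\Gamma$ were known, $n^{-1}\sum_iK_h(u_0,u_i)\Gamma(u_i)^{-1}\mathbf x_iy_i$ would attain $\psi_0$ in each coordinate for every $d$. The next theorem treats designs without operator norm smoothness, for which $\rho=1$.

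**Theorem 2.** *(Local Sample Size Barrier) Let $\alpha=0$ and $d\le n^{1-\delta}$. For all large $n$:*

*(a) $c\psi_0\le\mathcal R(n,d)\le C\max\{\psi_0,(d/n)^r\}$.*

*(b) If $d\ge n^{2r/(2r+1)}$, then $\mathcal R(n,d)\ge c_k\psi_k$ for every fixed $k$, where $c_k>0$.*

*(c) If $d\ge n^{2r/(2r+1)}\log n$, then (b) remains true when every entry of $\Gamma$ is required to satisfy $\|\Gamma_{jl}\|_r\le M$.*

Since $k$ is arbitrary, parts (a) and (b) give $\mathcal R(n,d)=\max\{\psi_0,(d/n)^r\}n^{o(1)}$. Part (c) covers smoothness conditions placed on one conditional moment at a time, as in Liu, Li and Wu (2013). Under conditions of that kind with $r=2$, their submodel size is the largest that preserves the classical rate, apart from logarithmic factors.

## 3. Examples and Extensions

### 3.1. The largest admissible submodel

**Corollary 1.** *Let $\alpha\ge0$ and $d\le n^{1-\delta}$. Then $\mathcal R(n,d)=O(\psi_0)$ if and only if $d=O(n^{1-\rho/(2r+1)})$.*

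Thus the sample size available to the nuisance coefficients is $nh^\rho$ rather than $nh$, where $h=n^{-1/(2r+1)}$.

**Example 1.** Let $r=2$ and $d\asymp n^{1-\mu}$ with $0<\mu<1$. Then $\mathcal R(n,d)=n^{-e(\mu)+o(1)}$, where

$$e(\mu)=\inf_{k\ge0}\frac{2(1+k\mu)}{5+\rho+\cdots+\rho^k}.$$

Table 1: Submodel sizes and error exponents for $r=2$.

| Design smoothness | Largest $d$ with rate $n^{-2/5}$ | Exponent at $d=n^{0.95}$ | Limit as $\mu\downarrow0$ |
|---|---|---|---|
| $\alpha=0$ | $n^{4/5}$ | 0.100 | 0 |
| $\alpha=1/2$ | $n^{17/20}$ | 0.340 | 1/4 |
| $\alpha=1$ | $n^{9/10}$ | 0.382 | 1/3 |
| $\alpha\ge2$ | $n^{1-\mu}$ for any $\mu>0$ | 0.400 | 2/5 |

For $\alpha=1$, the exponent is $2/5$ when $\mu\ge1/10$. It is $4(1+\mu)/11$ on $[1/21,1/10]$, then $8(1+2\mu)/23$ on $[1/44,1/21]$, and so on. Whenever $0<\alpha<r$, the optimal $k$ tends to infinity as $\mu\downarrow0$, so there are infinitely many such pieces.

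**Example 2.** If $d\ge n^{1+\delta}$, no estimator is uniformly consistent, however smooth the design. This follows from Lemma 6 with all $h_t=1$ and $k\ge1/\delta$. It parallels the results for linear models cited in Section 1. The error exponent is therefore determined for $d\asymp n^a$ with every $a\ge0$ other than $a=1$.

### 3.2. Asymptotic normality

The loss of efficiency from splitting the sample can be removed by cross-fitting (Chernozhukov *et al.*, 2018). Run the procedure for each of the $T+1$ cyclic orderings of the folds, and let $\overline{\boldsymbol\beta}_h$ be the average of the results. For a unit vector $\mathbf a$, put

$$\widehat s^{\,2}=\frac1{n^2}\sum_i\Big[K_h(u_0,u_i)\,\mathbf a^T\Omega(u_0)\mathbf x_i\,\{y_i-\mathbf x_i^T\widehat{\boldsymbol\beta}_{T-1,b}(u_i)\}\Big]^2 .$$

The $i$th term uses the run in which observation $i$ belongs to the last fold.

**Theorem 3.** *(Oracle Property) Assume (C1)–(C4) with $\alpha>0$, and $E(\varepsilon^2|\mathbf x,u)\ge1/M$. Let $d\le n^{1-\delta}$, $h\in\mathbb H$, $nh\to\infty$ and $d=o(nh^\rho)$. Then*

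$$\mathbf a^T\{\overline{\boldsymbol\beta}_h(u_0)-\boldsymbol\beta(u_0)\}=\frac1n\sum_iK_h(u_0,u_i)\mathbf a^T\Gamma(u_0)^{-1}\mathbf x_i\varepsilon_i+O_P(h^r)+o_P\{(nh)^{-1/2}\}.\tag{3.1}$$

*If also $nh^{2r+1}\to0$, the left side divided by $\widehat s$ converges in distribution to $N(0,1)$, uniformly over these models and over $\mathbf a$.*

The leading term in (3.1) is that of piecewise polynomial least squares with fixed $d$. Here it remains valid when $d/(nh)\to\infty$. A bandwidth meeting all the requirements exists whenever $d=o(n^{1-\rho/(2r+1)})$.

### 3.3. Two-stage approach for ultrahigh dimensional models

Suppose now that there are $p$ predictors, with $p$ unrestricted and with active set $\mathcal M_*$. As in Wasserman and Roeder (2009), divide the sample into two halves. On the first half, use any screening method to choose a submodel $\widehat{\mathcal M}$ of size $d$ and a predictor $j\in\widehat{\mathcal M}$. On the second half, compute $\overline{\boldsymbol\beta}_h$ and $\widehat s$ for that submodel and predictor.

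**Corollary 2.** *Suppose that $P(\mathcal M_*\subset\widehat{\mathcal M})\to1$, and that all conditions of Theorem 3 hold for every submodel of size $d$ containing $\mathcal M_*$. Let $z$ be the upper $q/2$ quantile of $N(0,1)$. Then the interval $\overline\beta_{h,j}(u_0)\pm z\widehat s$ covers $\beta_j(u_0)$ with probability tending to $1-q$.*

This follows from Theorem 3 by conditioning on the first half. Conversely, our lower bounds apply to ultrahigh dimensional models with up to $d$ active predictors, even when a set of size $d$ containing them is given. No improvement in screening can overcome these bounds.

## 4. Summary

We determined how accurately a coefficient function can be estimated when the predictors outnumber the local observations. The local sample size is a true barrier under entrywise smoothness of the design. Under operator norm smoothness, a multilevel estimator passes this barrier and attains the minimax rate. Below a sharp threshold on $d$, it also gives the usual normal confidence intervals.

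Some questions remain. The case $d=n^{1+o(1)}$ is not covered, and for $\alpha=0$ the rate above the barrier is found only up to a factor $n^{o(1)}$. The procedure takes $r$ and $\alpha$ as known. Its number of folds and the constants in our bounds grow as $\delta\downarrow0$, and we have not studied its finite sample performance.

## Appendices

## Appendix A: Some Technical Lemmas

The positive constants $c$ and $C$ may change between appearances and never depend on $n$, $d$ or a bandwidth.

Lemmas 1–3 serve the upper bounds. In statements about the multilevel estimator, $0<\alpha<r$ and $\lambda=b^{\min(\alpha,1/2)}$. The definitions give

$$d/(nb)\le4\lambda^2,\qquad b^r\le\lambda,\qquad \sum_ww^\alpha\le C\lambda,\qquad\lambda^T\le1/n.\tag{A.1}$$

The kernels $K_h$ and $L_h$ are bounded by $C/h$, vanish unless both arguments lie in the same cell, and reproduce polynomials of degree $m$. Writing $\Gamma_w=E\widehat\Gamma_w$, we obtain from Taylor's theorem that

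$$\|\Pi_h\boldsymbol\beta-\boldsymbol\beta\|_0\le Ch^r,\qquad\|\Gamma_w-\Gamma\|_0\le Cw^\alpha.\tag{A.2}$$

**Lemma 1.** Let $I$ be a cell of length $h$. Let $\boldsymbol\phi$ be the vector of Legendre polynomials on $I$ up to degree $m'\le m$, orthonormal for the measure $du/h$. Put $\mathbf z_i=\boldsymbol\phi(u_i)\otimes\mathbf x_i$ and $\widehat G=(Nh)^{-1}\sum_{i\le N,\,u_i\in I}\mathbf z_i\mathbf z_i^T$. Under (C1) and (C2), for any $N$ and $0<s\le1$,

$$P(\|\widehat G-E\widehat G\|>s)\le2\exp(Cd-cNhs^2).\tag{A.3}$$

Under (C4) as well, with probability at least $1-\exp(-n^c)$,

$$\|\Omega-\Gamma^{-1}\|_0\le C\lambda,\qquad\|\mathbf I-\Omega\Gamma_b\|_0\le C\lambda.\tag{A.4}$$

*Proof.* For a unit vector $\mathbf a$, we can write $\mathbf a^T\mathbf z_i=\mathbf a(u_i)^T\mathbf x_i$ with $|\mathbf a(u)|\le C$. Hence the $j$th moment of $1(u_i\in I)(\mathbf a^T\mathbf z_i)^2$ is at most $h\,j!\,C^j$. Bernstein's inequality and a union bound over a $1/4$-net of the unit sphere give (A.3).

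Now take $m'=0$, $h=b$ and $s=Ab^{1/2}$ with $A$ a large constant. Since $Nb^2\ge cn^{1-\delta}$, the bound can be summed over all $1/b$ cells. On each cell, $\|E\widehat G-\Gamma(u)\|\le Cb^{\min(\alpha,1)}$. Condition (C1) and (A.2) then give (A.4). □

For a random vector function $\mathbf e$, define the seminorms

$$\mathrm{bias}(\mathbf e)=\sup_u|E\mathbf e(u)|,\qquad\mathrm{sd}(\mathbf e)=\sup_{u,\,|\mathbf a|=1}[\mathrm{var}\{\mathbf a^T\mathbf e(u)\}]^{1/2}.$$

By Minkowski's inequality, $\Pi_h$ increases each by at most a constant factor. Multiplication by a nonrandom matrix function $A$ increases each by at most the factor $\|A\|_0$.

**Lemma 2.** If $\mathbf e$ is independent of $\widehat\Gamma_w$, then $(\widehat\Gamma_w-\Gamma_w)\mathbf e$ has mean zero and

$$\mathrm{sd}\{(\widehat\Gamma_w-\Gamma_w)\mathbf e\}\le C(nw)^{-1/2}\{\mathrm{bias}(\mathbf e)+\sqrt d\,\mathrm{sd}(\mathbf e)\}.$$

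*Proof.* Given $\mathbf e$, the variable $\mathbf a^T(\widehat\Gamma_w-\Gamma_w)(u)\mathbf e(u)$ is a centered average. By (C1) and (C2), its conditional variance is at most

$$N^{-1}E\big[L_w^2(u,u_i)(\mathbf a^T\mathbf x_i)^2\{\mathbf x_i^T\mathbf e(u)\}^2\,\big|\,\mathbf e\big]\le C|\mathbf e(u)|^2/(nw).$$

Finally, $E|\mathbf e(u)|^2\le\mathrm{bias}(\mathbf e)^2+d\,\mathrm{sd}(\mathbf e)^2$. □

**Lemma 3.** For $h\in\mathbb H$ and large $n$, with $g=g(w,h)$,

$$\sigma^2(h)=\frac{\max\{1,d\sigma^2(h^\rho)\}}{nh},\qquad\sum_ww^\alpha g^r\le Ch^r,\qquad\sum_w\sqrt{\frac d{nw}}\,\sigma(g)\le C\,\frac{\lambda+\sqrt d\,\sigma(h^\rho)}{\sqrt{nh}}.$$

*Proof.* If $d\ge nh^\rho$, the product in (2.2) equals $d\sigma^2(h^\rho)$. Otherwise the product equals one, and $d\sigma^2(h^\rho)=d/(nh^\rho)<1$. This proves the identity.

Since $\rho r=r-\alpha$,

$$w^\alpha g^r\le h^r\{w^\alpha+(h/w)^{\kappa r-\alpha}\}.$$

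Both terms sum geometrically because $\kappa r>\alpha$.

For bandwidths in $[1/n,1]$, only factors of (2.2) with $\rho^t\ge\delta$ can exceed one. Therefore $\sigma^2(g)\le(g'/g)^S\sigma^2(g')$ for $1/n\le g\le g'\le1$. By definition, either $g=b$ or $1\le h^\rho/g\le2(w/h)^\kappa$. Hence

$$\sigma^2(g)\le\sigma^2(b)+C(w/h)^{\kappa S}\sigma^2(h^\rho).$$

The last claim follows from $d\sigma^2(b)=d/(nb)\le4\lambda^2$ and $\kappa S<1$. □

Lemmas 4–6 serve the lower bounds and allow any $\alpha\ge0$ and any $d$. Fix $k\ge0$, and consider bandwidths satisfying

$$h_0\le\cdots\le h_k\le1,\qquad h_t^\alpha h_{t+1}^r=h_t^r\quad(0\le t<k).\tag{A.5}$$

Let $\varphi$ be infinitely differentiable and supported on $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Put $\tau=10^{-6}/(k+1)$ and $\varphi_t(u)=\varphi\{(u-u_0)/(\tau h_t)\}$. For a small constant $\gamma>0$, define

$$a_t=\gamma h_t^\alpha\varphi_t\quad(t<k),\qquad a_k=\gamma h_k^r\varphi_k .$$

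In the lower bound arguments, $C$ may depend on $k$ but not on $\gamma$. By (A.5),

$$\|a_t\|_0\cdots\|a_k\|_0=\gamma^{k-t+1}h_t^r.\tag{A.6}$$

With $e_0,\ldots,e_k$ the standard basis of $\mathbb R^{k+1}$, set

$$R=\mathbf I+\sum_{t<k}a_t(e_te_{t+1}^T+e_{t+1}e_t^T),\qquad B=R^{-1}-\mathbf I,\qquad\boldsymbol\theta=a_kR^{-1}e_k .$$

**Lemma 4.** For small $\gamma$, we have $\|B\|_\alpha\le C\gamma$, $\|\boldsymbol\theta\|_r\le C\gamma$ and $|\theta_0(u_0)|\ge\gamma^{k+1}h_0^r$.

*Proof.* Suppose that $h\le1$ and $|G^{(l)}|\le Ah^{s-l}$ for $0\le l\le\lceil s\rceil$. Treating $|u-u'|\le h$ and $|u-u'|>h$ separately shows that $\|G\|_s\le3A$. In particular, $\|R-\mathbf I\|_\alpha\le C\gamma$. The norm $\|\cdot\|_\alpha$ is submultiplicative up to a constant, so the Neumann series gives the bound on $B$.

Let $R_t$ be obtained from $R$ by setting $a_0,\ldots,a_{t-1}$ to zero, so that $R_0=R$ and $R_k=\mathbf I$. For $t<k$, the cofactor formula for a tridiagonal matrix gives

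$$e_t^TR_{t+1}^{-1}e_k=0,\qquad e_{t+1}^TR_{t+1}^{-1}e_k=\pm a_{t+1}\cdots a_{k-1}/\det R_{t+1}.$$

Using $R_t^{-1}-R_{t+1}^{-1}=-R_t^{-1}(R_t-R_{t+1})R_{t+1}^{-1}$ and summing over $t$, we find

$$\boldsymbol\theta=a_ke_k+\sum_{t<k}\pm\,a_t\cdots a_k\,\frac{R_t^{-1}e_t}{\det R_{t+1}}.$$

The term indexed by $t$ involves only bumps of width at least $\tau h_t$. By (A.6), its $l$th derivative is at most $C\gamma h_t^{r-l}$. The same holds for $a_ke_k$ with $t=k$. Hence $\|\boldsymbol\theta\|_r\le C\gamma$.

Finally, $\theta_0=\pm a_0\cdots a_k/\det R$, and $\det R\le1$ by Hadamard's inequality. □

The next lemma uses bandedness to control distant entries of an inverse, in the spirit of Demko, Moss and Smith (1984).

**Lemma 5.** Let $H$ be positive definite and block tridiagonal, with blocks indexed by $0,\ldots,k+1$ and $\|H\|\le2$. Let $F=\mathrm{diag}(0,F_1,\ldots,F_k,0)$ with $\|F\|\le1/12$. Then $\widetilde H=(H^{-1}+F)^{-1}$ satisfies

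$$\|\widetilde H_{0,k+1}\|\le2\cdot3^k\prod_{t=0}^k\|H_{t,t+1}\|\prod_{t=1}^k\|F_t\|.$$

*Proof.* We have $\widetilde H=\sum_{j\ge0}(-1)^jH(FH)^j$. The $(0,k+1)$ block of $H(FH)^j$ is a sum of at most $3^j$ products

$$H_{0,t_1}F_{t_1}H_{t_1,t_2}\cdots F_{t_j}H_{t_j,k+1},$$

in which consecutive indices differ by at most one. Each product contains every $H_{t,t+1}$ and each of $F_1,\ldots,F_k$, so $j\ge k$. Its remaining factors contribute at most $(2/12)^{j-k}$ to the norm. Summing $3^j6^{-(j-k)}$ over $j\ge k$ proves the lemma. □

**Lemma 6.** Suppose that (A.5) holds, that $nh_0\to\infty$, that $nh_t\le d$ for $1\le t\le k$, and that

$$nh_0^{2r+1}\prod_{t=1}^k\frac{nh_t}{d}\le1.\tag{A.7}$$

For small $\gamma$ and large $n$, there are two priors on $\mathcal P$ with the following properties. Under them $\beta_1(u_0)$ equals $\Delta$ and $-\Delta$, respectively, where $|\Delta|\ge\gamma^{k+1}h_0^r$. The two marginal laws of the data are within total variation distance $C\gamma+o(1)$. Both priors are supported on the Gaussian models described in Theorem 1.

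*Proof.* For $k=0$, take $u$ uniform, $\mathbf x\sim N(\mathbf 0,\mathbf I)$, $\beta_1=\pm a_0$ and all other coefficients zero. The Kullback–Leibler divergence is at most $C\gamma^2nh_0^{2r+1}$, and Pinsker's inequality applies. For $k\ge1$ we argue in five steps.

*Step 1. Construct the priors.* Let $D=\lfloor(d-1)/k\rfloor$. Then $D\to\infty$ and $D\ge d/(2k)$ for large $n$. Choose disjoint blocks $\mathbf z_1,\ldots,\mathbf z_k$ of $D$ coordinates from $(x_2,\ldots,x_d)$. For $\mathbf v_1,\ldots,\mathbf v_k\in\mathbb R^D$, define the $d\times(k+1)$ matrix $V$ by

$$\boldsymbol\zeta=V^T\mathbf x=(x_1,\mathbf v_1^T\mathbf z_1,\ldots,\mathbf v_k^T\mathbf z_k)^T.$$

Let $\nu$ be the law under which the $\mathbf v_t$ are independent $N(\mathbf 0,\mathbf I/D)$. Draw them from $\nu$ conditioned on $\mathcal W=\{\max_t|\mathbf v_t|\le2\}$. For $\omega=\pm1$, take $u$ uniform and

$$\mathbf x\,|\,u\sim N\big(\mathbf 0,\{\mathbf I+VB(u)V^T\}^{-1}\big),\qquad\boldsymbol\beta=\omega V\boldsymbol\theta,\qquad\varepsilon\sim N(0,1),$$

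with $\varepsilon$ independent of $(u,\mathbf x)$. Since $\|V\|\le2$, Lemma 4 and the Neumann series give $\|\Gamma-\mathbf I\|_\alpha\le C\gamma$ and $\|\boldsymbol\beta\|_r\le C\gamma$. These models therefore belong to $\mathcal P$, and $\beta_1(u_0)=\omega\theta_0(u_0)$.

Put $I_t=\{i:|u_i-u_0|<\tau h_t\}$ and $N_t=3\tau nh_t$. With probability tending to one, $|I_t|\le N_t$ for all $t$. We condition on such values of $u_1,\ldots,u_n$ from now on. Note that $N_t\le D/4$.

*Step 2. Remove the normalizing constants.* Write $V^TV=\mathbf I+\Xi$, where $\Xi$ is diagonal and $\|\Xi\|\le3$ on $\mathcal W$. Relative to $N(\mathbf 0,\mathbf I)$, the density of $\mathbf x$ given $u$ is

$$\det(\mathbf I+V^TVB)^{1/2}\exp(-\boldsymbol\zeta^TB\boldsymbol\zeta/2),$$

and

$$\mathbf I+V^TVB=\{\mathbf I+\Xi(\mathbf I-R)\}R^{-1}.\tag{A.8}$$

The normalizing constants thus depend on $V$ only through

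$$\Lambda=\prod_{i\in I_k}\det[\mathbf I+\Xi\{\mathbf I-R(u_i)\}]^{1/2}.$$

Because $R$ has unit diagonal, $\mathrm{tr}\{\Xi(\mathbf I-R)\}=0$. Expanding the log determinants to second order gives $|\log\Lambda|\le C\gamma^2D\|\Xi\|^2$. Under the prior, chi-squared tail bounds and $\|\Xi\|\le3$ give $P(\|\Xi\|>s)\le C\exp(-cDs^2)$ for all $s>0$. Hence $E|\Lambda^{-1}-1|\le C\gamma^2$.

Reweighting the prior by $\Lambda^{-1}$ therefore changes each joint law by at most $C\gamma^2$ in total variation. It suffices to compare the reweighted laws, which are proportional to

$$1_{\mathcal W}\,\nu(d\mathbf v)\prod_i\exp\Big[-\tfrac12|\mathbf x_i|^2-\tfrac12\boldsymbol\zeta_i^TB(u_i)\boldsymbol\zeta_i-\tfrac12\{y_i-\omega\boldsymbol\theta(u_i)^T\boldsymbol\zeta_i\}^2\Big]d\mathbf x_i\,dy_i.\tag{A.9}$$

*Step 3. Control the Gram matrices.* For $1\le t\le k$, put $G_t=(\mathbf z_{it}^T\mathbf z_{jt}/D)_{i,j\in I_t}$ and $F_t=G_t^{-1}-\mathbf I$. Given $V$, the components of $\mathbf z_{it}$ orthogonal to $\mathbf v_t$ are standard normal. Hence

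$$DG_t=ZZ^T+\mathbf q\mathbf q^T,$$

where $Z$ is an $|I_t|\times(D-1)$ standard Gaussian matrix and $\mathbf q$ has independent centered normal entries of variance at most 2.

The singular values of $Z$ lie within $\sqrt{|I_t|}+s$ of $\sqrt{D-1}$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $s=\sqrt{N_t}$, and note that $|\mathbf q|^2\le3N_t$ with probability tending to one. On these events, $\|G_t-\mathbf I\|\le12\sqrt{N_t/D}$. By the choice of $\tau$,

$$\|F_t\|\le\frac1{12}\sqrt{nh_t/d},\qquad1\le t\le k.\tag{A.10}$$

This has probability tending to one uniformly over $\mathcal W$, and so also under (A.9).

*Step 4. Identify the conditional law.* Condition further on all predictors other than $x_1$. Their law does not depend on $\omega$, and we may assume (A.10). For the moment, omit the indicator $1_{\mathcal W}$ from (A.9).

If $i\notin I_t$, then $a_s(u_i)=0$ for all $s\le t$. Consequently $\theta_t(u_i)$ and the $t$th row and column of $B(u_i)$ vanish. Put

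$$\boldsymbol\zeta^{(t)}=(\zeta_{it})_{i\in I_t}\quad(0\le t\le k),\qquad\boldsymbol\zeta^{(k+1)}=(y_i)_{i\in I_k}.$$

The product in (A.9) depends on $V$ only through $\boldsymbol\zeta^{(1)},\ldots,\boldsymbol\zeta^{(k)}$. Under $\nu$, these vectors are independent with laws $N(\mathbf 0,G_t)$. The values of $x_{i1}$ and $y_i$ outside $\boldsymbol\zeta^{(0)}$ and $\boldsymbol\zeta^{(k+1)}$ are independent standard normal variables for both signs, and can be ignored.

If every $G_t$ were the identity, $(\boldsymbol\zeta^{(0)},\ldots,\boldsymbol\zeta^{(k+1)})$ would be centered Gaussian and independent across observations. On the retained coordinates its covariances would be

$$\mathrm{cov}(\boldsymbol\zeta_i)=R,\qquad\mathrm{cov}(\boldsymbol\zeta_i,y_i)=\omega R\boldsymbol\theta=\omega a_ke_k,\qquad\mathrm{var}(y_i)=1+\boldsymbol\theta^TR\boldsymbol\theta,$$

all evaluated at $u_i$. Call the resulting covariance matrix $H$. It is block tridiagonal, with $\|H-\mathbf I\|\le C\gamma$ and $\|H_{t,t+1}\|\le\|a_t\|_0$.

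Replacing the identity by $G_t$ adds $F_t$ to the $t$th diagonal block of the precision matrix. The actual conditional law is therefore $N(\mathbf 0,\widetilde H)$, with $\widetilde H$ as in Lemma 5. Its eigenvalues lie in $[1/2,2]$.

We now restore the indicator. Given $\boldsymbol\zeta^{(t)}$, the component of $\mathbf v_t$ orthogonal to $\{\mathbf z_{it}:i\in I_t\}$ keeps its law under $\nu$. Thus

$$D|\mathbf v_t|^2=\boldsymbol\zeta^{(t)T}G_t^{-1}\boldsymbol\zeta^{(t)}+\chi^2_{D-|I_t|}.$$

The first term is stochastically at most $4\chi^2_{|I_t|}$, and $|I_t|\le D/4$. By Chebyshev's inequality, $\mathcal W^c$ has conditional probability $O(1/D)$. Restoring $1_{\mathcal W}$ changes the conditional law by $O(1/D)$ in total variation.

*Step 5. Compare the two signs.* Only $(\boldsymbol\zeta^{(0)},\boldsymbol\zeta^{(k+1)})$ is observed. Let $A_\omega$ be the corresponding principal submatrix of $\widetilde H$. Changing $\omega$ is equivalent to changing the sign of $y$, so $A_+$ and $A_-$ differ only in the sign of their off-diagonal blocks. The symmetrized Kullback–Leibler divergence of the two Gaussian laws is

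$$\tfrac12\mathrm{tr}\{(A_+-A_-)(A_-^{-1}-A_+^{-1})\}\le2\,\mathrm{tr}\{(A_+-A_-)^2\}\le16|I_0|\,\|\widetilde H_{0,k+1}\|^2.$$

By Lemma 5, (A.6), (A.10) and (A.7), this is at most

$$C\gamma^2\,nh_0\cdot h_0^{2r}\prod_{t=1}^k\frac{nh_t}{d}\le C\gamma^2.$$

Pinsker's inequality, together with the errors from Steps 1–4, completes the proof. □

## Appendix B: Proofs of Theorems 1–3 and Corollary 1

**Proof of Theorem 1.** We identify the bandwidth and then prove the two bounds.

*Step 1. The optimal bandwidth.* The ratios $d/(nh^{\rho^t})$ are nonincreasing in $t$, so

$$\sigma^2(h)=\max_{k\ge0}\frac1{nh}\prod_{t=1}^k\frac{d}{nh^{\rho^t}}.$$

The unique solution $h_*$ of $h^{2r}=\sigma^2(h)$ therefore satisfies $h_*^r=\max_k\psi_k$. Either $h_*=n^{-1/(2r+1)}$, or the first factor in (2.2) exceeds one and $h_*\le h_*^\rho<d/n$. In both cases $n^{-1/(2r+1)}\le h_*\le n^{-\delta}$.

*Step 2. The upper bound.* If $\alpha\ge r$, then (C4) also holds for the working value $r(1-\delta)$, with a larger constant. The working value of $\rho$ is $\delta$, and $d/(nh^\delta)\le(nh)^{-\delta}\le1$ for $h\ge1/n$. Hence $\sigma^2(h)=1/(nh)$ for both the true and the working value. We may thus assume $0<\alpha<r$.

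Condition on fold 0 and assume (A.4). Put $\mathbf e_{t,h}=\widehat{\boldsymbol\beta}_{t,h}-\boldsymbol\beta$ and $\boldsymbol\eta=\boldsymbol\beta-\Pi_h\boldsymbol\beta$. We claim that, uniformly in $h\in\mathbb H$,

$$\mathrm{bias}(\mathbf e_{t,h})\le C_t(h^r+\lambda^t),\qquad\mathrm{sd}(\mathbf e_{t,h})\le C_t\sigma(h).\tag{B.1}$$

This is clear for $t=0$. Suppose that it holds for $t-1$.

Since $L_h$ reproduces piecewise polynomials of degree $2m$,

$$\Pi_h(\widehat\Gamma_h\Pi_h\boldsymbol\beta)(u)=\frac1N\sum_iK_h(u,u_i)\mathbf x_i\mathbf x_i^T(\Pi_h\boldsymbol\beta)(u_i),$$

where the sum is over fold $t$. It follows that $\widehat{\mathbf c}_h-\Pi_h(\widehat\Gamma_h\boldsymbol\beta)=\boldsymbol\xi_h+\mathbf q_h$, with

$$\boldsymbol\xi_h=\frac1N\sum_iK_h(\cdot,u_i)\mathbf x_i\varepsilon_i,\qquad\mathbf q_h=\frac1N\sum_iK_h(\cdot,u_i)\mathbf x_i\mathbf x_i^T\boldsymbol\eta(u_i)-\Pi_h(\widehat\Gamma_h\boldsymbol\eta).$$

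The function $\boldsymbol\xi_h$ has mean zero. By (A.2) and the moment calculation in Lemma 2,

$$\mathrm{sd}(\boldsymbol\xi_h)\le C(nh)^{-1/2},\qquad\mathrm{bias}(\mathbf q_h)\le Ch^r,\qquad\mathrm{sd}(\mathbf q_h)\le Ch^r(nh)^{-1/2}.$$

The matrix $\Omega$ is constant on each cell, so it commutes with $\Pi_h$ and $\Pi_h\widehat{\boldsymbol\beta}_{t-1,h}=\widehat{\boldsymbol\beta}_{t-1,h}$. Also $\widehat\Gamma_b+\sum_w(\widehat\Gamma_w-\widehat\Gamma_{2w})=\widehat\Gamma_h$. Hence (2.3) becomes

$$\begin{aligned}\mathbf e_{t,h}={}&\Omega\boldsymbol\xi_h+\Omega\mathbf q_h-\boldsymbol\eta+\Pi_h\{(\mathbf I-\Omega\widehat\Gamma_b)\mathbf e_{t-1,h}\}\\&-\sum_w\Omega\Pi_h\{(\widehat\Gamma_w-\widehat\Gamma_{2w})\mathbf e_{t-1,g}\},\end{aligned}\tag{B.2}$$

where $g=g(w,h)$. The errors $\mathbf e_{t-1,\cdot}$ are independent of fold $t$. Taking expectations and using (A.1), (A.2), (A.4) and Lemma 3 gives

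$$\mathrm{bias}(\mathbf e_{t,h})\le Ch^r+C\lambda(h^r+\lambda^{t-1})+C\sum_ww^\alpha(g^r+\lambda^{t-1})\le C(h^r+\lambda^t).$$

For the variance, split each $\widehat\Gamma_w$ displayed in (B.2) into its mean and its centered part. Since $g\ge h$ and $\sigma$ is decreasing, the means contribute a standard deviation of at most

$$C\lambda\sigma(h)+C\sum_ww^\alpha\sigma(g)\le C\lambda\sigma(h).$$

Every pilot has bias at most $C(\lambda+\lambda^{t-1})$. By Lemma 2, the centered parts contribute at most

$$C\,\frac{\lambda+\lambda^{t-1}}{\sqrt{nh}}+C\sqrt{\frac d{nb}}\,\sigma(h)+C\sum_w\sqrt{\frac d{nw}}\,\sigma(g).$$

Applying (A.1) and Lemma 3, we obtain

$$\mathrm{sd}(\mathbf e_{t,h}-\Omega\boldsymbol\xi_h)\le C\lambda\sigma(h)+C\,\frac{\lambda+\lambda^{t-1}+\sqrt d\,\sigma(h^\rho)}{\sqrt{nh}}.\tag{B.3}$$

By the identity in Lemma 3, the right side is at most $C\sigma(h)$. This proves (B.1).

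The number $T$ does not depend on $n$, and $\lambda^T\le1/n$. Choose $h\in\mathbb H$ with $h_*\le h<2h_*$. The conditional mean squared error of each coordinate is then at most $Ch_*^{2r}$. After truncation, the failure of (A.4) adds at most $4M^2\exp(-n^c)$. This proves the upper bound. Chebyshev's inequality gives a uniformly valid interval of length $Ch_*^r$.

*Step 3. The lower bound.* Let $k$ be the number of $t\ge1$ with $nh_*^{\rho^t}<d$. Such $t$ satisfy $\rho^t\ge\delta$, so $k$ is bounded, and $k=0$ if $\alpha\ge r$. Put $h_0=h_*$ and $h_t=h_*^{\rho^t}$ for $1\le t\le k$. Then (A.5) holds because $\alpha+\rho r=r$ when $k\ge1$, and (A.7) holds with equality.

Given $\epsilon>0$, choose $\gamma$ so that the distance in Lemma 6 is eventually below $\epsilon$. Under one of the two priors, any estimator then errs by at least $|\Delta|\ge ch_*^r$ with probability at least $(1-\epsilon)/2$. This bounds the risk from below.

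An interval with uniform coverage $1-q$ contains both $\Delta$ and $-\Delta$ with probability at least $1-2q-\epsilon$ under either prior. Taking $\epsilon<1-2q$ bounds its expected length from below. □

**Proof of Theorem 2.** *Part (a).* The lower bound is Lemma 6 with $k=0$.

For the upper bound, let $h$ be the smallest dyadic number above $\max\{n^{-1/(2r+1)},Ad/n\}$, with $A$ a large constant. On the cell $I$ containing $u_0$, regress $y_i$ on the vectors $\mathbf z_i$ of Lemma 1, with $m'=m$ and $N=n$. By (C1) and (A.3), the eigenvalues of $\widehat G$ are at least $1/(2M)$ with probability at least $1-2e^{-cnh}$.

On this event, the noise contributes conditional variance at most $C/(nh)$ to the estimate of $\beta_1(u_0)$. The remainder $\boldsymbol\eta=\boldsymbol\beta-\Pi_h\boldsymbol\beta$ changes the fitted coefficients by a vector of squared norm at most

$$\frac{2M}{nh}\sum_{u_i\in I}\{\mathbf x_i^T\boldsymbol\eta(u_i)\}^2,$$

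which has expectation at most $Ch^{2r}$. Truncation handles the exceptional event.

*Part (b).* Apply Lemma 6 with $h_0=\cdots=h_k=h=\psi_k^{1/r}$. This $h$ is a weighted geometric mean of $n^{-1/(2r+1)}$ and $d/n$, so $n^{-1/(2r+1)}\le h\le d/n$. Moreover, (A.7) holds with equality. Conclude as in Step 3 above.

*Part (c).* For $k=0$ the construction has $\Gamma=\mathbf I$, so let $k\ge1$. With prior probability tending to one, $\|\Xi\|$ and all coordinates of the $\mathbf v_t$ are bounded in absolute value by $C\sqrt{\log d/d}\le Ch^r$. Conditioning both priors on this event changes the total variation distance by $o(1)$.

By the Woodbury identity and (A.8),

$$\Gamma=\mathbf I-VJV^T,\qquad J=(\mathbf I-R)\{\mathbf I+\Xi(\mathbf I-R)\}^{-1}.$$

The $l$th derivative of $J$ is at most $C\gamma h^{-l}$. Since $R_{00}=1$, that of $J_{00}$ is at most $C\gamma\|\Xi\|h^{-l}$. Every entry of $VJV^T$ other than $J_{00}$ is either zero or an entry of $J$ multiplied by one or two coordinates of the $\mathbf v_t$.

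Hence each entry of $\Gamma-\mathbf I$ has $l$th derivative at most $C\gamma h^{r-l}$. As in Lemma 4, its $\|\cdot\|_r$ norm is at most $C\gamma$. Both priors are thus supported on the required subclass. □

**Proof of Corollary 1.** Put $h=n^{-1/(2r+1)}$. Direct calculation gives

$$\psi_1/\psi_0=\{d/(nh^\rho)\}^{r/(2r+1+\rho)},$$

so the lower bounds show that $d=O(nh^\rho)$ is necessary. Conversely, suppose that $d=O(nh^\rho)$. If $\alpha>0$, the product in (2.2) has boundedly many nontrivial factors, each of them bounded. Hence $h_*=O(h)$. If $\alpha=0$, apply Theorem 2(a). □

**Proof of Theorem 3.** If $\alpha\ge r$, the condition $d=o(nh^\rho)$ also holds for the working value $\rho=\delta$, because $d/(nh^\delta)\le(nh)^{-\delta}$. In all cases, therefore, $\sigma^2(h)=1/(nh)$ for large $n$ and $d\sigma^2(h^\rho)\to0$.

By (B.1) and (B.3) with $t=T\ge2$, each run satisfies

$$\mathbf a^T\mathbf e_{T,h}(u_0)=\mathbf a^T\Omega(u_0)\boldsymbol\xi_h(u_0)+O_P(h^r)+o_P\{(nh)^{-1/2}\}.$$

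The matrix $\Omega$ is independent of $\boldsymbol\xi_h$. By (A.4), replacing it with $\Gamma(u_0)^{-1}$ costs $O_P\{\lambda(nh)^{-1/2}\}$. Averaging over the runs gives (3.1).

Let $U_i$ be the $i$th summand in (3.1). Since $\int K_h^2(u_0,u)\,du=K_h(u_0,u_0)\ge1/h$, the assumptions give $EU_i^2\asymp h^{-1}$ and $EU_i^4\le Ch^{-3}$. As $nh\to\infty$, Lyapunov's theorem and Chebyshev's inequality yield

$$\frac{\sum_iU_i}{(nEU_1^2)^{1/2}}\to N(0,1)\ \text{in distribution},\qquad\frac{\sum_iU_i^2}{nEU_1^2}\to1\ \text{in probability}.$$

Let $\widehat U_i$ be the bracketed term in $\widehat s^{\,2}$. Condition on the initial fold of the run used for observation $i$, and assume (A.4). By (B.1) and (A.1), $\sup_uE|\mathbf e_{T-1,b}(u)|^2\le C\lambda^2$. This pilot is independent of observation $i$, so (C2) gives $E(\widehat U_i-U_i)^2\le C\lambda^2/h$. The triangle inequality now shows that $n\widehat s^{\,2}/EU_1^2\to1$ in probability.

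Slutsky's theorem gives the normal limit. The argument applies along every sequence of models and unit vectors, so the convergence is uniform. □
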